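# The Minimax Variance of Sample Average Approximation Bounds with Dependent Latin Hypercube Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the optimal value of a stochastic program is commonly estimated by averaging the optimal values of $t$ sample average approximations, each built from a Latin hypercube batch of $n$ scenarios. Chen, Lim, Qian, Linderoth and Wright (2014) showed that dependence between the batches can reduce the variance of this average. We determine how large a reduction can be guaranteed for convex programs with independent, finitely supported inputs. Any dependence is allowed that keeps each batch an ordinary Latin hypercube design and is chosen without looking at the program's costs. The criterion is the worst-case normalized variance as $n\to\infty$, which equals one for independent batches. Let $d$ be the dimension of the space of interactions of the inputs, and $p$ the number of first-stage variables. When $p,d\to\infty$ and $t=o(d)$, the optimal value is $t-\sqrt{t(t-1)}+o(1)$, so the guaranteed gain is asymptotically at most a factor of two. For $2\le t\le e^{d/100}$ and all $p$, it is within absolute constant factors of $\kappa^{-1}\min\{1,\sqrt{p/\kappa}\}$, where $\kappa=1+\log t/\log(d/\log t)$. For fixed $d\ge4$ it has order $t^{-3/(d-1)}$. The lower bounds already hold for two-stage linear programs with fixed recourse and random right-hand side, when multiple optimal solutions are allowed.

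## 1 Introduction

The expected optimal value of a sample average approximation (SAA) is a lower bound on the optimal value of a stochastic program (Norkin et al. 1998, Mak et al. 1999). To estimate it, one solves $t$ SAA problems with $n$ scenarios each and takes the average $L_{n,t}$ of their optimal values. Each solve can be expensive, so it matters how small the variance of $L_{n,t}$ can be made. Latin hypercube sampling (McKay et al. 1979) is the standard way to reduce variance within a batch (Linderoth et al. 2006, Homem-de-Mello 2008).

Chen et al. (2014) proposed making the batches dependent as well. If every batch remains an ordinary Latin hypercube design, the mean of $L_{n,t}$ does not change. They proved that the sliced designs of Qian (2012) are no worse than independent batches under a monotonicity condition. For finitely supported two-stage linear programs with a unique solution, they reduced the estimation asymptotically to numerical integration, and showed that sliced orthogonal arrays remove the bivariate interactions from the leading term of the variance. They suggested stronger designs as a direction for research. Later work has treated variance reduction in sequential procedures (Park et al. 2020), bagging (Lam and Qian 2018) and randomized quasi-Monte Carlo (Melnikov and Milz 2024). We know of no earlier lower bound on what dependent batches can achieve.

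This paper finds the best guarantee that any such design can give for convex programs with independent, finitely supported inputs, provided the design does not use the program's costs. When several solutions are optimal, or too close to be separated with $n$ scenarios, the SAA value is a minimum of sample averages. Negative correlation reduces the linear part of this minimum but increases its quadratic part. Balancing the two gives an exact answer when the number $p$ of first-stage variables is large and $t$ is small compared with the dimension $d$ of the space of interactions. In the worst case, and for large $n$, $t$ optimally dependent batches are then worth about
$$t+\sqrt{t(t-1)}<2t$$
independent ones. Since $d$ is essentially the number of possible scenarios, $t$ is far below $d$ in applications. For large $p$ and up to exponentially many batches, the guaranteed gain grows only like $1+\log t/\log(d/\log t)$. We also find the dependence on $p$, and the rate as $t\to\infty$ for fixed $d\ge4$.

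The closest earlier results concern integration. Over all square-integrable functions on an atomless space, dependence gives no worst-case gain (Pinochet Lobos 2019; see also Mathé 1995). SAA values form a much smaller class, and a gain is possible. Our lower bounds average over random problems, in the manner of Bakhvalov, and use the tensor-power positivity of Welch (1974). Related arguments bound the size of spherical designs (Delsarte et al. 1977, Dillon 2025). The exponent $3/(d-1)$ is that of the approximation of the ball by zonotopes (Bourgain and Lindenstrauss 1988, Bourgain et al. 1989, Matoušek 1996). Our constructions adapt equicorrelated antithetic variates (see Craiu and Meng 2005), randomized digital nets (Niederreiter 1992, Owen 1997) and local antithetic sampling (Haber 1967). Reid et al. (2024) study the choice of a Gaussian coupling for kernel approximation.

Section 2 defines the minimax problem and reduces it to one about Gaussian vectors. Section 3 solves it for $t=o(d)$ and gives a lower bound at finite $n$. Section 4 treats all $t\le e^{d/100}$, and Section 5 treats fixed $d$. Section 6 discusses limitations and open questions.

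## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Except in Section 5, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Programs and Sampling Schemes

Fix a random vector $\xi=(\xi^1,\dots,\xi^m)$ with independent components, where $\xi^l$ takes $\nu_l$ real values. Let $\Xi$ be its support. A *program* with $p\ge1$ first-stage variables is a problem
$$v^*=\min_{x\in X}g(x),\qquad g(x)=\mathbb E\,G(x,\xi),$$
where $X\subset\mathbb R^p$ is nonempty, compact and convex, and $G(\cdot,\omega)$ is convex and continuous for each $\omega\in\Xi$. Its set of optimal solutions is $S^*$.

An *ordinary Latin hypercube design* $D$ is an $n\times m$ matrix with entries $(\pi_l(i)-\gamma_{il})/n$. The $\pi_l$ are uniform permutations of $\{1,\dots,n\}$, the $\gamma_{il}$ are uniform on $[0,1)$, and all are independent. Applying the quantile function of $\xi^l$ to column $l$ turns the rows into scenarios $\xi_1,\dots,\xi_n$. Put
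$$\hat g_n(x)=\frac1n\sum_{i=1}^nG(x,\xi_i),\qquad v_n(D)=\min_{x\in X}\hat g_n(x),\qquad L_{n,t}=\frac1t\sum_{r=1}^tv_n(D_r).$$

Give the functions on $\Xi$ the inner product $\mathbb E[f(\xi)f'(\xi)]$. The *space of interactions* is the orthogonal complement of the additive functions, which include the constants. Its dimension is
$$d=\prod_l\nu_l-1-\sum_l(\nu_l-1).$$
We assume $d\ge1$ and identify this space with $\mathbb R^d$. Let $f_x$ be the projection of $G(x,\cdot)$ onto it, and put
$$\sigma^2=\max_{x\in S^*}|f_x|^2 .$$
If the solution is unique, $\sigma^2/(nt)$ is the leading variance term in Theorem 3.8 of Chen et al. (2014).

**Definition.** A *scheme* specifies, for every $n$, a joint law of $(D_1,\dots,D_t)$ under which each $D_r$ is an ordinary Latin hypercube design. It may depend on the law of $\xi$, but not on $X$ or $G$. The *minimax variance* is
$$V_p(t,d)=\inf_{\text{schemes}}\ \sup_{\text{programs}}\ \limsup_{n\to\infty}\frac{nt\,\operatorname{var}(L_{n,t})}{\sigma^2}.$$
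The supremum is over programs with $\sigma>0$ and at most $p$ first-stage variables. We allow $p=\infty$.

Proposition 2.3 shows that $V_p$ depends on the law of $\xi$ only through $d$.

### 2.2 Reduction to Gaussian Vectors

Define $Y_n(D)\in\mathbb R^d$ by $\langle f,Y_n(D)\rangle=n^{-1/2}\sum_if(\xi_i)$ for all interactions $f$. For a bounded integrand, the centered Latin hypercube average multiplied by $\sqrt n$ is asymptotically normal (Owen 1992). Both its asymptotic variance and the limit of its variance equal the squared norm of the non-additive part (Stein 1987). Hence $Y_n$ converges in law to $N(0,I_d)$, and $|Y_n|^2$ is uniformly integrable.

For a compact convex set $K$, let $h_K(z)=\max_{y\in K}\langle y,z\rangle$ be its support function. The following is the Latin hypercube form of a theorem of Shapiro (1991).

**Lemma 2.1.** *For a program with $p$ first-stage variables, $K=\{-f_x:x\in S^*\}$ is compact and convex, has dimension at most $p$, and lies in the ball of radius $\sigma$. Moreover,*
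$$\sqrt n\,(v_n(D)-v^*)+h_K(Y_n(D))\to0\quad\text{in }L^2.$$

*Proof.* The convex functions $G(\cdot,\omega)$ have a positive combination that is constant on the convex set $S^*$. Each is therefore affine on $S^*$, and $K$ is an affine image of $S^*$.

The number of times that a given value of $\xi^l$ occurs in a batch differs from its mean by at most two. Thus $\sqrt n(\hat g_n(x)-g(x))=\langle f_x,Y_n\rangle+O(n^{-1/2})$, uniformly in $x$ and $D$. It follows that $\sqrt n(v_n-v^*)=H_n(Y_n)+O(n^{-1/2})$, where
$$H_n(y)=\min_{x\in X}\{\sqrt n\,(g(x)-v^*)+\langle f_x,y\rangle\}.$$
For fixed $y$, the limit points of the minimizers lie in $S^*$, so $H_n(y)$ increases to $-h_K(y)$. By Dini's theorem the convergence is uniform on compact sets. Also $|H_n(y)|\le|y|\max_X|f_x|$. Uniform integrability of $|Y_n|^2$ completes the proof. $\square$

Every polytope arises in this way from a simple kind of program. We call a two-stage linear program *standard* if its only random data are right-hand sides equal to $\xi^1,\dots,\xi^m$. Such programs have fixed recourse, and they satisfy the monotonicity condition of Chen et al. (2014, Lemma 3.5).

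**Lemma 2.2.** *For every polytope $K\subset\mathbb R^d$ of dimension at most $p$, there is a standard program with at most $p$ first-stage variables such that*
$$G(x,\cdot)=f_x+a,\qquad S^*=X,\qquad\{-f_x:x\in X\}=K,$$
*where $a$ is additive and does not depend on $x$.*

*Proof.* Choose a polytope $X$ in at most $p$ variables and an affine map $x\mapsto f_x$ from $X$ onto $-K$. Let $G(x,\xi)$ be the minimum of $y_0$ subject to
$$y_l\le\xi^l\quad(1\le l\le m),\qquad y_0\ge f_x(\omega)+\Lambda\sum_{l=1}^me^{-\omega^l}(1+\omega^l-y_l)\quad(\omega\in\Xi),$$
where $\Lambda>0$. It is optimal to take $y_l=\xi^l$. By strict convexity of $e^{-y}$, the sum is then at most $\sum_le^{-\xi^l}$, with equality only for $\omega=\xi$. As $\Xi$ is finite and $X$ is compact, a large $\Lambda$ gives $G(x,\xi)=f_x(\xi)+\Lambda\sum_le^{-\xi^l}$ on $X\times\Xi$. Since $f_x$ has mean zero, $g$ is constant. $\square$

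A *Gaussian coupling* is any joint law of $(Z_1,\dots,Z_t)$ with all marginals $N(0,I_d)$. It need not be jointly normal. Convergence in law together with convergence of second moments implies convergence in the quadratic Wasserstein distance, so the following construction is possible.

> **Algorithm 1. Generating batches from a Gaussian coupling**
>
> **Step 1.** For each $n$, fix a joint law of an ordinary Latin hypercube design $D$ and a vector $Z\sim N(0,I_d)$, such that $\mathbb E|Y_n(D)-Z|^2\to0$.
>
> **Step 2.** Draw $(Z_1,\dots,Z_t)$ from the coupling.
>
> **Step 3.** For each $r$, draw $D_r$ from the conditional law of $D$ given $Z=Z_r$.

Let $\mathcal K_p$ be the family of nonempty compact convex subsets of the unit ball of $\mathbb R^d$ with dimension at most $p$. Given random vectors $Z_1,\dots,Z_t$, put
$$U(K)=\frac1t\operatorname{var}\Big(\sum_{r=1}^th_K(Z_r)\Big).$$
If the $Z_r$ have finite second moments, $U$ is continuous in the Hausdorff distance. Its supremum over $\mathcal K_p$ is therefore its supremum over the polytopes in $\mathcal K_p$.

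**Proposition 2.3.** *We have $V_p(t,d)=\inf\sup_{K\in\mathcal K_p}U(K)$, where the infimum is over Gaussian couplings. The value of $V_p$ is unchanged if only standard programs are admitted.*

*Proof.* Algorithm 1 turns a coupling into a scheme. By Lemma 2.1, $nt\operatorname{var}(L_{n,t})\to\sigma^2U(K/\sigma)$ for every program, and $K/\sigma\in\mathcal K_p$.

Conversely, take any scheme. Along a subsequence, $(Y_n(D_1),\dots,Y_n(D_t))$ converges in law to a Gaussian coupling. For a polytope $K\in\mathcal K_p$ other than $\{0\}$, the program of Lemma 2.2 has $0<\sigma\le1$. By Lemma 2.1 and uniform integrability, $nt\operatorname{var}(L_{n,t})\to U(K)$ along the subsequence. $\square$

### 2.3 Hermite Decomposition

For a Lipschitz function $h$ on $\mathbb R^q$, let $w_j=w_j(h)$ be the squared Gaussian $L^2$ norm of its Hermite component of degree $j$. Let $Z,Z'$ be independent standard normal vectors and put $Z(\theta)=Z\cos\theta+Z'\sin\theta$. Mehler's formula gives
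$$\mathbb E[h(Z)h(Z(\theta))]=\sum_{j\ge0}w_j\cos^j\theta,\qquad \mathbb E\langle\nabla h(Z),\nabla h(Z(\theta))\rangle=\sum_{j\ge1}jw_j\cos^{j-1}\theta.\tag{1}$$
The support function of a subset of the unit ball is 1-Lipschitz, so it satisfies
$$\operatorname{var}h(Z)=\sum_{j\ge1}w_j\le\sum_{j\ge1}jw_j\le1.\tag{2}$$
Equality holds when the set is a single unit vector. Thus independent batches have worst-case value one, and $V_p\le1$.

All our lower bounds come from the next lemma. Let $\rho(z,z')$ be the cosine of the angle between $z$ and $z'$, and put
$$Q_j(z,z')=d^{-1}|z|\,|z'|\,\rho(z,z')^j,$$
with $Q_j=0$ if either argument is zero.

**Lemma 2.4.** *Let $Z_1,\dots,Z_t\in\mathbb R^d$ be identically distributed, with mean zero, identity covariance and arbitrary dependence. Let $Z,Z'$ be independent copies of $Z_1$, and put*
$$e_j=1+\frac1t\sum_{r\ne s}\mathbb E\,Q_j(Z_r,Z_s)-t\,\mathbb E\,Q_j(Z,Z').$$

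1. *For every $j$, $e_j\ge0$. For even $j\ge2$, $\mathbb E\,Q_j(Z,Z')\le1/d$ and $e_j\ge1-t\,\mathbb E\,Q_j(Z,Z')$.*
2. *Let $B$ be a compact convex subset of the unit ball of $\mathbb R^q$, and let $A$ be a $q\times d$ matrix with independent $N(0,1/d)$ entries. Then*
$$\mathbb E\|A\|^2\cdot\sup_{K\in\mathcal K_q}U(K)\ \ge\ \mathbb E_A\,U(A^TB)=\sum_{j\ge0}w_j(h_B)\,e_j.$$

*Proof.* (1) We have $Q_j(z,z')=\langle\psi_j(z),\psi_j(z')\rangle$ with $\psi_j(z)=d^{-1/2}|z|(z/|z|)^{\otimes j}$. Also $\mathbb E\,Q_j(Z,Z)=1$. Therefore
$$e_j=t^{-1}\,\mathbb E\Big|\sum_r\big(\psi_j(Z_r)-\mathbb E\psi_j(Z)\big)\Big|^2\ge0.$$
For even $j\ge2$ we have $0\le Q_j\le Q_2$. The inequality $2|Z||Z'|\le|Z|^2+|Z'|^2$ and symmetry give
$$d\,\mathbb E\,Q_2(Z,Z')\le\mathbb E\big[\langle Z/|Z|,Z'\rangle^2;\,Z\ne0\big]\le1.$$

(2) We have $h_{A^TB}(z)=h_B(Az)$. The vectors $\sqrt d\,Az/|z|$ and $\sqrt d\,Az'/|z'|$ are standard normal with correlation $\rho(z,z')$. By homogeneity and (1),
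$$\mathbb E_A[h_B(Az)h_B(Az')]=\sum_jw_j(h_B)\,Q_j(z,z').$$
Expanding the variance in $U$ and applying Fubini's theorem gives the identity. The set $A^TB$ has dimension at most $q$ and lies in the ball of radius $\|A\|$, which gives the inequality. $\square$

For $q=1$ we have $\mathbb E\|A\|^2=1$. In general $\mathbb E\|A\|\le1+\sqrt{q/d}$ (Davidson and Szarek 2001), and $\operatorname{var}\|A\|\le1/d$ by the Gaussian Poincaré inequality. Hence
$$\mathbb E\|A\|^2\le(1+\sqrt{q/d})^2+1/d.\tag{3}$$

## 3 Equicorrelated Batches

Throughout this section $t\ge2$. Put
$$\tau_t=t-\sqrt{t(t-1)}\in(0.5,\,0.6),\qquad \varepsilon=\frac t{2d}+\frac5{d^{1/3}}+\frac1p.$$
Since $1-\tau_t=\sqrt{t-1}\,(\sqrt t-\sqrt{t-1})$, we have
$$1+\frac{(1-\tau_t)^2}{t-1}=2\tau_t.\tag{4}$$

### 3.1 Construction

The most negative common correlation of $t$ variables is $-1/(t-1)$. The coupling below uses only about half of it.

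> **Algorithm 2. Generating an equicorrelated coupling**
>
> **Step 1.** Draw independent $W_1,\dots,W_t\sim N(0,I_d)$, with average $\bar W$.
>
> **Step 2.** With $\rho=-(1-\tau_t)/(t-1)$, put $Z_r=\sqrt{1-\rho}\,(W_r-\bar W)+\sqrt{\tau_t}\,\bar W$.

**Proposition 3.1.** *Under Algorithm 2, $U(K)\le\tau_t$ for all $K\in\mathcal K_\infty$.*

*Proof.* The $Z_r$ are jointly normal and standard, with cross-covariance $\rho I_d$. By (1),
$$U(K)=\sum_{j\ge1}w_j\,\big(1+(t-1)\rho^j\big).$$
The factor in parentheses is $\tau_t$ for $j=1$. By (4) it is $2\tau_t$ for $j=2$, and it is at most $2\tau_t$ for $j\ge3$. It is thus always at most $j\tau_t$, and (2) applies. $\square$

### 3.2 Optimality

**Lemma 3.2.** *Under the assumptions of Lemma 2.4, some polytope $K\in\mathcal K_p$ has $U(K)>\tau_t-\varepsilon$.*

*Proof.* We may assume $\tau_t>t/(2d)$. Define $\gamma$ by $\sum_{r\ne s}\mathbb E\,Q_1(Z_r,Z_s)=-t\gamma$, so that $e_1=1-\gamma$. Lemma 2.4 with $q=1$ and $B=\{1\}$ gives $\sup U\ge1-\gamma$. This settles the case $\gamma\le1-\tau_t$.

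Suppose that $\gamma>1-\tau_t$. We have $Q_1^2=Q_0Q_2$ and $\mathbb E\,Q_0(Z_r,Z_s)\le1$. By the Cauchy–Schwarz inequality,
$$t^2\gamma^2\le t(t-1)\sum_{r\ne s}\mathbb E\,Q_2(Z_r,Z_s).$$
Lemma 2.4(1) and (4) now give
$$e_2\ge1+\frac{\gamma^2}{t-1}-\frac td\ge2\tau_t-\frac td.$$

Let $B$ be the unit ball of $\mathbb R^q$, with $q=\min\{p,\lceil d^{1/3}\rceil\}$. Then $h_B(y)=|y|$, whose component of degree two is a multiple of $(|y|^2-q)/\sqrt{2q}$. For $W\sim N(0,I_q)$ we have $\mathbb E|W|^3=(q+1)\mathbb E|W|$, and $(\mathbb E|W|)^2\ge q-1$ by (2). Hence
$$w_2(h_B)=\frac{(\mathbb E|W|)^2}{2q}\ge\frac12\Big(1-\frac1q\Big).$$
By (3), $\mathbb E\|A\|^2\le1+6d^{-1/3}$. Keeping only the term $j=2$ in Lemma 2.4(2), we obtain
$$\sup_{\mathcal K_p}U\ge\Big(\tau_t-\frac t{2d}\Big)\Big(1-\frac1p-\frac7{d^{1/3}}\Big)>\tau_t-\varepsilon,$$
because $\tau_t<0.6$. $\square$

Combining Propositions 2.3 and 3.1 with Lemma 3.2 gives our first main result.

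**Theorem 3.3.** *For all $t\ge2$, $d\ge1$ and $1\le p\le\infty$,*
$$t-\sqrt{t(t-1)}-\frac t{2d}-\frac5{d^{1/3}}-\frac1p\ \le\ V_p(t,d)\ \le\ t-\sqrt{t(t-1)}.$$

Lemma 3.2 does not use normality. It therefore also gives a bound at finite $n$, and in that setting the hard program can have a unique solution.

**Theorem 3.4.** *Let $n\ge3$ be such that $n\,\mathbb P(\xi^l=y)$ is an integer for all $l$ and $y$. Let $D_1,\dots,D_t$ be ordinary Latin hypercube designs with any joint law. There is a standard program with at most $p$ first-stage variables, a unique solution and $\sigma>0$, for which*
$$\operatorname{var}(L_{n,t})\ge\frac{\sigma^2}{nt}\Big(\tau_t-\varepsilon-\frac1{(n-1)^2}\Big).$$

*Proof.* We may assume that the expression in parentheses is positive. By the integrality assumption, each column of scenarios is a uniform permutation of a fixed list whose empirical law is that of $\xi^l$. Additive functions are thus integrated exactly.

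Within a column, the conditional expectation from one row to another multiplies centered functions by $-1/(n-1)$. The columns are independent. So the covariance matrix $\Sigma$ of $Y_n$ acts on the interactions of order $j\ge2$ as multiplication by
$$1+(n-1)\Big(\frac{-1}{n-1}\Big)^j\ \ge\ \lambda:=1-\frac1{(n-1)^2}.$$

Apply Lemma 3.2 to $Z_r=\Sigma^{-1/2}Y_n(D_r)$ to get a polytope $K$, and apply Lemma 2.2 to $\Sigma^{-1/2}K$. The resulting program has $0<\sigma^2\le1/\lambda$, and $v_n(D_r)=v^*-n^{-1/2}h_K(Z_r)$ exactly. Therefore
$$nt\operatorname{var}(L_{n,t})=U(K)>\lambda\sigma^2(\tau_t-\varepsilon),$$
which gives the claimed bound with strict inequality.

Finally, $|f_x|$ attains its maximum at a vertex $x_0$ of $X$. Add a small linear first-stage cost that is minimized only at $x_0$. This makes $x_0$ the unique solution and leaves $\sigma$ unchanged. If the cost is small enough, the inequality persists. $\square$

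Theorem 3.4 covers the sliced Latin hypercube scheme of Chen et al. (2014) and their full and partial orthogonal array schemes of index one. It is consistent with their asymptotic results, because the program here depends on $n$.

We can also compare a scheme with independent batches on one and the same program. Write $L^{ILH}_{n,t}$ for the estimator with independent batches.

**Proposition 3.5.** *For every scheme there is a standard program with one first-stage variable for which*
$$\limsup_{n\to\infty}\frac{\operatorname{var}(L_{n,t})}{\operatorname{var}(L^{ILH}_{n,t})}\ge1-\frac td.$$

*Proof.* Pass to a limiting coupling as in Proposition 2.3, and take $B=[-1,1]$. Then $h_B(y)=|y|$ has only even components, and $\sum_{j\ge1}w_j=1-2/\pi$. By Lemma 2.4, $\mathbb E_AU(A^TB)\ge(1-t/d)(1-2/\pi)$. For independent vectors, $U(A^TB)=(1-2/\pi)\|A\|^2$, which has mean $1-2/\pi$. Some $A\ne0$ therefore gives the stated ratio, and Lemma 2.2 supplies the program. $\square$

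**Example.** The test problem `20term` has 40 inputs, each uniform on two values, so $d=2^{40}-41$. Take $n=1024$ and $t=64$, the largest sizes used by Chen et al. (2014). Then $\tau_{64}=0.50196\ldots$. However the 64 ordinary Latin hypercube batches are coupled, some standard program with these inputs has $nt\operatorname{var}(L_{n,t})\ge0.501\,\sigma^2$. This statement concerns the worst costs for these inputs, and not the costs of `20term` itself.

## 4 Batches from Digital Nets

With many more batches, the Hermite components of low degree can be removed. The minimax variance then depends on how much weight a support function can have at high degrees. We first determine this weight up to constants.

### 4.1 Hermite Weights of Support Functions

For a support function $h$, an angle $0\le\theta\le1$ and a real number $k\ge1$, put
$$N(\theta)=\tfrac12\mathbb E|\nabla h(Z)-\nabla h(Z(\theta))|^2=\sum_{j\ge1}jw_j(1-\cos^{j-1}\theta),\qquad M(k)=\sum_{j\ge1}j\min\{j,k\}\,w_j.$$

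**Lemma 4.1.** *If $h$ is the support function of a compact convex subset of the unit ball of dimension at most $p$, then $M(k)\le\min\{k,6\sqrt{pk}\}$.*

*Proof.* The bound $M(k)\le k$ follows from (2). For the other bound we use the rotation argument of Maurey and Pisier (Pisier 1986).

Let $\tilde h$ be a mollification of $h$, which is smooth, convex and 1-Lipschitz. The derivative of $Z(s)$ in $s$ is standard normal and independent of $Z(s)$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Hence
$$\mathbb E|\nabla\tilde h(Z(\theta))-\nabla\tilde h(Z)|\le\theta\,\mathbb E\|\nabla^2\tilde h(Z)\|_F\le\theta\,\mathbb E\,\Delta\tilde h(Z)=\theta\,\mathbb E\langle Z,\nabla\tilde h(Z)\rangle.$$
By dominated convergence, the inequality between the outer terms holds for $h$, and $\langle z,\nabla h(z)\rangle=h(z)$ almost everywhere.

The convex set lies in $y_0+E$ for a subspace $E$ of dimension at most $p$ and a vector $y_0\perp E$. So $h(z)\le\langle y_0,z\rangle+|P_Ez|$, where $P_E$ is the orthogonal projection, and $\mathbb Eh(Z)\le\sqrt p$. Two gradients of $h$ differ by at most 2 in norm. We conclude that $N(\theta)\le\theta\sqrt p$.

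Take $\theta=k^{-1/2}$. For $j\ge2$,
$$1-\cos^{j-1}\theta\ge1-e^{-j/(4k)}\ge\tfrac15\min\{1,j/k\}.$$
Thus $M(k)\le w_1+5kN(\theta)\le6\sqrt{pk}$. $\square$

**Lemma 4.2.** *For every $q\ge1$ there is a centrally symmetric polytope $B$ in the unit ball of $\mathbb R^q$ such that*
$$\sum_{j>k}w_j(h_B)\ge c\sqrt q\,k^{-3/2}\qquad\text{for all }k\ge q.$$

*Proof.* Let $B$ be the convex hull of a maximal symmetric set of unit vectors with mutual distances at least one. Every unit vector is within distance one of a vertex, since otherwise it could be added together with its negative.

Let $\mathcal V_u$ be the cone on which $\nabla h_B$ equals the vertex $u$. It lies in $\{z:\langle u,z\rangle\ge|z|/2\}$. The cap $\{y:\langle u,y\rangle\ge s\}$ of the unit sphere has normalized measure at most $e^{-qs^2/2}$ (Ball 1997). So $\mathcal V_u$ has Gaussian measure $\mu_u\le\min\{1/2,e^{-q/8}\}$.

Define $a\ge0$ by $1-\Phi(a)=\mu_u$. The hazard rate $H=\varphi/(1-\Phi)$ is increasing, and $H(a)\ge\max\{a,\sqrt{2/\pi}\}$. Therefore
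$$q/8\le-\log\mu_u=\log2+\int_0^aH\le3H(a)^2.$$

Borell (1985) proved that half-spaces maximize $\mathbb P(Z\in\mathcal V,\,Z(\theta)\in\mathcal V)$ among sets $\mathcal V$ of given Gaussian measure, for $0\le\theta\le\pi/2$. With independent scalar standard normals $W,W'$, this gives
$$\begin{aligned}
\mathbb P(Z\in\mathcal V_u,\ Z(\theta)\notin\mathcal V_u)&\ge\mathbb P(W>a,\ W\cos\theta+W'\sin\theta\le a)\\
&\ge\mathbb P(W'\le-1)\,\mathbb P(a<W\le a+\sin\theta)\\
&\ge\Phi(-1)\,\mu_u\,\big(1-e^{-H(a)\sin\theta}\big).
\end{aligned}$$
The $\mu_u$ sum to one, and distinct vertices are at distance at least one. Summing over $u$, we find an absolute constant $c_1\in(0,1]$ with
$$N(\theta)\ge c_1\theta\sqrt q\qquad(0\le\theta\le q^{-1/2}).\tag{5}$$

Put $\eta=c_1/24$, $\theta=\eta/\sqrt k$ and $k'=k/\eta^4$. Split the series for $N(\theta)$ at $k$ and $k'$, and use $1-\cos^{j-1}\theta\le\min\{1,j\theta^2\}$. By Lemma 4.1,
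$$N(\theta)\le\theta^2M(k)+k'\sum_{k<j\le k'}w_j+\frac{M(k')}{k'}\le12\eta^2\sqrt{q/k}+k'\sum_{j>k}w_j.$$
By (5), $N(\theta)\ge24\eta^2\sqrt{q/k}$. Hence $\sum_{j>k}w_j\ge12\eta^6\sqrt q\,k^{-3/2}$. $\square$

Let $\rho_d$ denote the cosine of the angle between two independent uniform directions in $\mathbb R^d$.

**Proposition 4.3.** *If $k\ge2$ is even and $t\,\mathbb E\rho_d^k\le1/2$, then $V_p(t,d)\ge c\sqrt{\min\{p,k,d\}}\;k^{-3/2}$.*

*Proof.* The length and direction of a standard normal vector are independent. For any Gaussian coupling and any even $j\ge k$, this gives $\mathbb E\,Q_j(Z,Z')\le\mathbb E\rho_d^k$, and so $e_j\ge1/2$. Apply Lemma 2.4(2) to the polytope of Lemma 4.2 with $q=\min\{p,k,d\}$. Its odd Hermite weights vanish, and $\mathbb E\|A\|^2\le5$ by (3). Proposition 2.3 completes the proof. $\square$

### 4.2 Construction

Write $u_{ij}$ for the $j$th binary digit of the $i$th coordinate of $u\in(0,1)^d$. For a finite set $S$ of positions $(i,j)$, let $\chi_S(u)=(-1)^{\sum_Su_{ij}}$. These Walsh functions form an orthonormal basis. Let $\ell_i(S)$ be the largest $j$ with $(i,j)\in S$, or zero if there is none. The *weight* of $S$ is $\ell(S)=\sum_i\ell_i(S)$.

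Fix an integer $k\ge1$. At most $J=2^k\binom{d+k}k$ sets have weight at most $k$. Choose $b$ with $2J\le2^b<4J$.

> **Algorithm 3. Generating a coupling from random digital nets**
>
> **Step 1.** Draw independent uniform vectors $a_{ij}\in\mathbb F_2^b$, conditioned on the event that $a_S:=\sum_Sa_{ij}\ne0$ whenever $1\le\ell(S)\le k$.
>
> **Step 2.** Independently draw a uniform $u\in(0,1)^d$. For $r\in\mathbb F_2^b$, let $u^{(r)}$ have digits $u_{ij}+r\cdot a_{ij}\pmod 2$. Put $Z_r=\Phi^{-1}(u^{(r)})$ coordinatewise.
>
> **Step 3.** Take $\lfloor t/2^b\rfloor$ independent blocks of this kind, and add independent standard normal vectors until there are $t$ vectors.

Each $u^{(r)}$ is uniform, so this is a Gaussian coupling. We regard functions of $z$ as functions of $u$ through $z=\Phi^{-1}(u)$. Let $\Pi$ be the orthogonal projection onto the Walsh functions of weight at most $k$. The next lemma compares Walsh weight with Hermite degree, with a constant that does not depend on $d$.

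**Lemma 4.4.** *Every support function $h$ on $\mathbb R^d$ satisfies $\|h-\Pi h\|_2^2\le CM(k)/k^2$.*

*Proof.* Let $\mathcal N_i$ be the operator that multiplies $\chi_S$ by $\ell_i(S)$. Let $\mathcal L_i$ multiply a product of Hermite polynomials by its degree in $z_i$.

First take $d=1$, a polynomial $\psi$, and $f=\psi\circ\Phi^{-1}$. We claim that
$$\langle\psi,\mathcal N_1^\alpha\psi\rangle\le C\langle\psi,\mathcal L_1^\alpha\psi\rangle,\qquad\alpha=1,2.\tag{6}$$
Let $E_j$ average over dyadic intervals of length $2^{-j}$. For an interval $I$ with midpoint $u_I$, Hardy's inequality on each half gives
$$\int_I(f-f(u_I))^2\le4\int_I\operatorname{dist}(u,\partial I)^2f'(u)^2\,du.$$
With $\bar u=\min\{u,1-u\}$, it follows that
$$\begin{aligned}
\langle\psi,\mathcal N_1^\alpha\psi\rangle&=\sum_{j\ge0}(2j+1)^{\alpha-1}\|f-E_jf\|_2^2\\
&\le4\int_0^1f'(u)^2\sum_{j\ge0}(2j+1)^{\alpha-1}\min\{\bar u,2^{-j}\}^2\,du\\
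&\le C\int_0^1f'(u)^2\,\bar u^2\log^\alpha(1/\bar u)\,du.
\end{aligned}$$
At $u=\Phi(z)$ we have $f'(u)=\psi'(z)/\varphi(z)$, $\bar u\le C\varphi(z)/(1+|z|)$ and $\log(1/\bar u)\le C(1+z^2)$. The last integral is therefore at most $C\,\mathbb E[(1+Z^2)^{\alpha-1}\psi'(Z)^2]$.

For $\alpha=1$ this is (6). For $\alpha=2$, integration by parts gives $\mathbb E[Z^2\psi'^2]\le2\mathbb E\psi'^2+4\mathbb E\psi''^2$, and $\mathbb E\psi'^2+\mathbb E\psi''^2=\langle\psi,\mathcal L_1^2\psi\rangle$. This proves the claim.

Inequalities between positive semidefinite forms are preserved by tensor products. So, as forms on polynomials in $d$ variables, $\mathcal N_i\mathcal N_l\le C\mathcal L_i\mathcal L_l$ for all $i$ and $l$. Summing over $i$ and $l$, we obtain for every polynomial $F$
$$k^2\|F-\Pi F\|_2^2\le\Big\|\sum_i\mathcal N_iF\Big\|_2^2\le C\Big\|\sum_i\mathcal L_iF\Big\|_2^2.$$
Let $F$ be the part of $h$ of Hermite degree at most $k$. Then
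$$\|h-\Pi h\|_2^2\le2\sum_{j>k}w_j+\frac C{k^2}\sum_{j\le k}j^2w_j\le\frac{CM(k)}{k^2}.\qquad\square$$

**Proposition 4.5.** *If $1\le k\le d$ and $t\ge(44d/k)^k$, then Algorithm 3 gives $U(K)\le C\min\{k^{-1},\sqrt p\,k^{-3/2}\}$ for all $p$ and all $K\in\mathcal K_p$.*

*Proof.* By a union bound, the event in Step 1 has probability at least $1/2$. Hence, after conditioning, $\mathbb P(a_S=0)\le2^{1-b}$ for every nonempty $S$.

Let $\hat h(S)$ be the Walsh coefficients of $h=h_K$. The sum over one block is
$$\sum_rh(Z_r)=2^b\sum_{S:\,a_S=0}\hat h(S)\chi_S(u).$$
Its conditional mean given the $a_{ij}$ is constant. Its variance is therefore
$$4^b\sum_{\ell(S)>k}\hat h(S)^2\,\mathbb P(a_S=0)\le2^{b+1}\|h-\Pi h\|_2^2.$$
There are fewer than $2^b$ added vectors, and each contributes at most one by (2). Thus $U(K)\le2\|h-\Pi h\|_2^2+2^b/t$.

Since $4k^2\le4^k$ and $\binom{d+k}k\le(2ed/k)^k$, we have $k^22^b\le(44d/k)^k\le t$. So $2^b/t\le k^{-2}$, and Lemmas 4.1 and 4.4 finish the proof. $\square$

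### 4.3 The Minimax Order

**Theorem 4.6.** *Let $1\le p\le\infty$ and $2\le t\le e^{d/100}$, and put*
$$\kappa=1+\frac{\log t}{\log(d/\log t)}.$$
*There are absolute constants $c,C>0$ such that*
$$\frac c\kappa\min\Big\{1,\sqrt{\frac p\kappa}\Big\}\ \le\ V_p(t,d)\ \le\ \frac C\kappa\min\Big\{1,\sqrt{\frac p\kappa}\Big\}.$$
*A single scheme attains the upper bound for all $p$.*

*Proof.* Write $s=\log t$ and $y=d/s\ge100$, so that $\kappa=1+s/\log y$.

For the lower bound, put $x=4s/\log y\le s$, $i=\lceil x\rceil$ and $k=2i$. Then $\kappa\le k\le8\kappa$. Also $i\le s+1\le d/e$, so $k\le d$. By the arithmetic–geometric mean inequality,
$$\mathbb E\rho_d^k=\frac{1\cdot3\cdots(2i-1)}{d(d+2)\cdots(d+2i-2)}\le\Big(\frac id\Big)^i.$$
The function $v\log(d/v)$ increases on $(0,d/e]$, so $i\log(d/i)\ge x\log(d/x)\ge x\log y=4s$. Hence $t\,\mathbb E\rho_d^k\le t^{-3}\le1/2$, and Proposition 4.3 applies.

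For the upper bound, $V_p\le1$ suffices when $\kappa<5$. Otherwise put $x=s/(4\log y)\ge1$ and $k=\lfloor x\rfloor\ge\kappa/10$. Then $k\le x\le d$ and
$$k\log(44d/k)\le x\log(44d/x)=\frac{s\log(176\,y\log y)}{4\log y}\le s.$$
Proposition 4.5 applies, and Algorithm 1 turns the coupling into a scheme. $\square$

For example, let $t=\lceil d^\alpha\rceil$ with $\alpha\ge1$ fixed and $d$ large. The best guaranteed gain over independent batches has order $\alpha$ when $p\ge\alpha$. Even with a single first-stage variable it has order only $\alpha^{3/2}$.

## 5 Many Batches and a Fixed Distribution

It remains to consider $t\to\infty$ with $d$ fixed. In this section constants may depend on $d$. The argument follows the pattern of the zonotope results cited in the introduction, with changes needed for equal weights and Gaussian marginals.

**Theorem 5.1.** *For $d\ge4$ there are $c_d,C_d>0$ such that, for all $p$ and all $t\ge2$,*
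$$c_d\,t^{-3/(d-1)}\le V_p(t,d)\le C_d\,t^{-3/(d-1)}.$$

*Proof.* The density of $\rho_d$ is proportional to $(1-\rho^2)^{(d-3)/2}$, so $\mathbb E\rho_d^k\le Ck^{-(d-1)/2}$ for even $k$. Proposition 4.3 with $k$ of order $t^{2/(d-1)}$ gives the lower bound.

For the upper bound we may assume $s=\lfloor t/(4d)\rfloor\ge2$. We couple $4ds$ vectors. The remaining ones are drawn independently and add at most $4d$ to the variance of the sum.

*Lengths.* Divide the law of $|Z|$, for $Z\sim N(0,I_d)$, into $s$ intervals of equal probability. Draw independent $R_1,\dots,R_s$, with $R_i$ from the conditional law on the $i$th interval, and put $r_i=\mathbb ER_i$.

The quantile function of $|Z|$ has order $u^{1/d}\sqrt{\log(2/(1-u))}$. Hence $1\le r_{i+1}/r_i\le\beta$ for a constant $\beta$. The law of $|Z|$ is log-concave, so the derivative of its quantile function is at most $C/\min\{u,1-u\}$. This gives $\operatorname{var}R_i\le C/\min\{i,s+1-i\}^2$, and so $\sum_i\operatorname{var}R_i\le C$.

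*Boxes.* We partition $[0,1]^{d-1}$ into $s$ boxes with volumes proportional to the $r_i$. In any run of at least two consecutive indices, no term exceeds a fraction $\beta/(\beta+1)$ of the total. The run can therefore be split into two runs, each with at least a fraction $\eta=1/(2\beta+2)$ of the total. Cut the longest side of the current box in the same proportion, and continue recursively. The ratio of longest to shortest side stays at most $1/\eta$. Thus box $i$ has diameter $\delta_i\le C(r_i/s)^{1/(d-1)}$.

*Directions.* Radial projection of the facets of $[-1,1]^d$ divides the sphere into $2d$ congruent pieces. The uniform law on a piece corresponds to a smooth positive density on a closed facet. The transformation of Rosenblatt (1952) therefore gives $C^2$ maps $T_1,\dots,T_{2d}$ that carry the uniform law on $[0,1]^{d-1}$ to the uniform laws on the pieces.

Let $b_i$ be the center of box $i$, let $b_i+y_i$ be uniform on that box, and let $O$ be a uniformly random orthogonal matrix. All draws are independent. Put $\theta^\pm_{il}=T_l(b_i\pm y_i)$, and list the $4ds$ vectors $R_iO\theta^\pm_{il}$ in random order. Each entry of the list is standard normal.

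*Variance.* Let $h=h_K$ with $K\in\mathcal K_\infty$, and put $H_i=\sum_l[h(O\theta^+_{il})+h(O\theta^-_{il})]$. Given $O$, the terms $R_iH_i$ are independent. Because the volumes are proportional to the $r_i$, the conditional mean of their sum does not depend on $O$. As $|H_i|\le4d$,
$$\operatorname{var}\Big(\sum_iR_iH_i\Big)\le C\sum_i\operatorname{var}R_i+\sum_ir_i^2\,\mathbb E\operatorname{var}(H_i\mid O).$$

Fix $i$ and $l$, and drop these subscripts from $\theta^\pm$. By Taylor's theorem, $|\theta^++\theta^--2T_l(b_i)|\le C\delta_i^2$. Put
$$\Gamma=h(O\theta^+)+h(O\theta^-)-h(O(\theta^++\theta^-)).$$
Since $h$ is sublinear and 1-Lipschitz, $0\le\Gamma\le|\theta^+-\theta^-|\le C\delta_i$. If $\bar h\le1$ is the mean of $h$ on the sphere, then
$$\mathbb E_O\Gamma=\bar h\,(2-|\theta^++\theta^-|)\le C\delta_i^2.$$
Hence $\mathbb E\Gamma^2\le C\delta_i^3$. Comparing $H_i$ with $2\sum_lh(OT_l(b_i))$ gives $\mathbb E\operatorname{var}(H_i\mid O)\le C\delta_i^3$.

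By Jensen's inequality, $\sum_ir_i^{2+3/(d-1)}\le Cs$. The total variance is therefore at most $C+Cs^{1-3/(d-1)}$. Since $d\ge4$, this gives $U(K)\le Ct^{-3/(d-1)}$, and Proposition 2.3 applies. $\square$

## 6 Conclusions and Future Work

For convex programs with independent, finitely supported inputs, we have found the best worst-case variance that dependent ordinary Latin hypercube batches can attain as the batch size grows. When $p$ is large and $t$ is small compared with $d$, it is about half the value for independent batches. For large $p$, each further factor has a high price: up to exponentially many batches, the gain has order $1+\log t/\log(d/\log t)$. The obstruction is the competition between optimal or nearly optimal solutions, and it is already present in monotonic two-stage linear programs.

These are worst-case statements, and much larger gains are possible on particular problems, as the experiments of Chen et al. (2014) show. The lower bounds do not cover schemes that use the costs or adapt to earlier solves. Nor do the theorems cover designs that change the law of a single batch, such as orthogonal arrays of index greater than one. The upper bounds are existence results, because Step 1 of Algorithm 1 requires a transport plan in dimension $d$. An efficient scheme that attains $t-\sqrt{t(t-1)}$ would be of practical interest. It is also open how much can be gained by choosing each batch after seeing the solutions of the previous ones.
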